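\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Galerkin V-cycles for elliptic optimal control problems:\\
a sharp comparison with the state equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the all-at-once multigrid V-cycle for unconstrained distributed elliptic optimal control with the same V-cycle for the state equation alone. The coarse stiffness and mass matrices are of Galerkin type. The smoother is collective Richardson relaxation in the mass inner product, with a parameter on each level that is at least the largest eigenvalue on that level. First, for one pre- and one post-smoothing step and parameters that decrease by a factor of at least three per level, we prove that the convergence factor is at most $\max\{\rho_0,2/3\}$ for every regularization parameter $\alpha>0$. Here $\rho_0$ is the convergence factor for the state equation. If $\rho_0\ge 2/3$, the supremum of the convergence factor over $\alpha$ is therefore exactly $\rho_0$. Second, we prove that the V-cycle converges for every $\alpha>0$ and any positive number of symmetric smoothing steps, with no condition on the ratio of the parameters. Neither theorem uses elliptic regularity, an approximation property or Fourier analysis, and the nested spaces and the number of levels are arbitrary.
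\end{abstract}

\section{Introduction}

A standing goal in optimization with partial differential equations is to solve the optimality system at a small multiple of the cost of the state equation. All-at-once multigrid methods often reach this goal in experiments: they need no more cycles than multigrid for the Poisson equation, whatever the regularization parameter. In this paper we prove a statement of this kind for a class of V-cycles.

Let $\Omega$ be a bounded domain and $\mathcal L$ a symmetric positive definite elliptic operator, for instance $-\Delta$. We study the distributed control problem
\begin{equation}\label{eq:ocp}
\min_{y,u}\ \frac12\|y-g\|^2_{L^2(\Omega)}+\frac{\alpha}{2}\|u\|^2_{L^2(\Omega)}
\quad\text{subject to}\quad \mathcal Ly=f+u\ \text{in }\Omega,\quad y=0\ \text{on }\partial\Omega,
\end{equation}
where $\alpha>0$ and there are no control constraints.

Two kinds of multigrid analysis are available for \eqref{eq:ocp}. The first is local Fourier analysis (LFA), which gives precise smoothing and two-grid factors for constant coefficients on uniform grids \cite{BKK,TZ11}. He and Liu \cite{HL} determined the optimal smoothing factor of collective Jacobi relaxation (CJR) for coarsening by two, three and four. In their formulas the factor never exceeds its value for the scalar Laplacian, which is the limit $\alpha\to\infty$. They call this behavior counter-intuitive, and they note that little is known about the precise rates of the complete algorithms. Our question is whether the same comparison holds for a whole V-cycle.

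The second kind of analysis combines a smoothing property with an approximation property. It gives $\alpha$-robust convergence of two-grid methods and W-cycles with sufficiently many smoothing steps, under full or partial elliptic regularity \cite{SSZ,TZ11,TZ13,BLS}. For the state equation, by contrast, the variational V-cycle converges on any nested spaces, and on standard hierarchies it does so uniformly with one smoothing step \cite{BH,BP}. That theory uses the orthogonality of the coarse-grid correction in the energy inner product. For the optimality system the correction is an oblique projection.

The optimality system is equivalent to an elliptic problem with an imaginary shift. Complex shifts also govern multigrid waveform relaxation \cite{LO} and monolithic multigrid for Runge--Kutta methods \cite{Kirby}, and optimal complex relaxation parameters were derived in \cite{HG}. The closest earlier work known to us is that of Notay \cite{Notay}. He bounds two-grid methods and W-cycles for space-time problems in terms of multigrid for the stationary problem. We are not aware of a published comparison that gives the exact worst-case factor of a V-cycle.

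We use Galerkin coarse operators and collective Richardson relaxation in the mass inner product, with a parameter $d_\ell$ that is at least the largest eigenvalue on level $\ell$. Let $\rho_0$ be the V-cycle factor for the state equation. Our results are as follows.
\begin{itemize}
\item For the V(1,1)-cycle with $d_\ell\ge 3d_{\ell+1}$, the factor for the optimality system is at most $\max\{\rho_0,2/3\}$ for all $\alpha$ (Theorem~\ref{thm:main}). If $d_\ell\ge q^2d_{\ell+1}$, as is natural for coarsening by $q=2,3,4$, then $2/3$ improves to $5/8$, $5/9$, $17/32$. When $\rho_0$ is at least this constant, the bound is exact. We also bound the error after $k$ cycles, with constants independent of $\alpha$ and of the number of levels.
\item The V($\nu,\nu$)-cycle converges for every $\nu\ge1$, every $\alpha>0$ and all nested spaces (Theorem~\ref{thm:always}).
\end{itemize}
The domain, the mesh and the coefficients enter the first result only through $\rho_0$ and the choice of $d_\ell$. Any estimate for the scalar V(1,1)-cycle thus carries over to the control problem.

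Section~\ref{sec:method} defines the method. Section~\ref{sec:analysis} states and proves the two theorems. Section~\ref{sec:examples} applies them to finite differences, finite elements and other coupled systems, and Section~\ref{sec:concl} concludes. Two scalar inequalities are proved in Appendix~\ref{app}.

\section{Optimality system and the collective V-cycle}\label{sec:method}

\subsection{The discrete optimality system}

Let $V_0$ be a finite-dimensional real space with the discrete $L^2$ (mass) inner product, and let $L$ be a symmetric positive definite operator on $V_0$. With the adjoint state $p=\alpha u$, the discrete optimality system is
\begin{equation}\label{eq:kkt}
\begin{bmatrix}L&-I/\alpha\\ I&L\end{bmatrix}
\begin{bmatrix}y\\ p\end{bmatrix}=\begin{bmatrix}f\\ g\end{bmatrix}.
\end{equation}
Put $\sigma=\alpha^{-1/2}$ and $x=y+\ii\sigma p$. Then \eqref{eq:kkt} becomes
\[
(L+z)x=f+\ii\sigma g,\qquad z=\ii\sigma .
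\]
We complexify all spaces, take $\ip{\cdot}{\cdot}$ conjugate-linear in its first argument, and allow any $z$ with $\Re z\ge0$. The value $z=0$ gives the state equation. For positive definite $H$ we write $\|x\|_H^2=\ip{x}{Hx}$. Errors are measured in the usual parameter-dependent norm
\[
\|x\|_{L+\sigma}^2=\|y\|^2_{L+\sigma}+\alpha^{-1}\|p\|^2_{L+\sigma}.
\]

\subsection{The V-cycle}

Let $V_0\supseteq V_1\supseteq\dots\supseteq V_J$, $J\ge1$, be any real subspaces. Let $Q_\ell$ be the orthogonal projection onto $V_\ell$, and let $L_\ell=Q_\ell L|_{V_\ell}$. For $0\le \ell<J$ choose
\begin{equation}\label{eq:d}
d_\ell\ge\|L_\ell\|,\qquad d_\ell>0,\qquad \nu_\ell\in\{1,2,\dots\}.
\end{equation}
One relaxation step on level $\ell$ adds to the iterate the residual multiplied by
\begin{equation}\label{eq:smoother}
\begin{bmatrix}d_\ell I&-I/\alpha\\ I&d_\ell I\end{bmatrix}^{-1},
\quad\text{or by } (d_\ell+z)^{-1}\text{ in complex form}.
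\end{equation}
Its error operator is $S_\ell=(d_\ell-L_\ell)/(d_\ell+z)$. The V-cycle uses $\nu_\ell$ steps before and after the coarse-grid correction and solves exactly on $V_J$. Its error operators $E_\ell$ and approximate inverses $B_\ell$ are defined by $E_J=0$ and
\begin{equation}\label{eq:cycle}
B_\ell=(I-E_\ell)(L_\ell+z)^{-1},\qquad
E_\ell=S_\ell^{\nu_\ell}\bigl(I-B_{\ell+1}Q_{\ell+1}(L_\ell+z)\bigr)S_\ell^{\nu_\ell}.
\end{equation}
We write $E(z)=E_0$, $B(z)=B_0$ and $\rho_0=\rho(E(0))$, where $\rho$ is the spectral radius. The convergence factor for \eqref{eq:kkt} is $\rho(E(\ii/\sqrt\alpha))$.

For the five-point Laplacian and $d_0=8/h^2$, the finest-level smoother \eqref{eq:smoother} is CJR with the weight $1/2$ applied to the Laplacian blocks. On a level whose basis is not orthonormal, \eqref{eq:smoother} requires a solve with the mass matrix. This has linear cost on tensor-product grids and for discontinuous elements. The cycle differs from the one tested in \cite{HL}, which damps the whole block, rediscretizes the coarse operators and has no post-smoothing.

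\section{Convergence analysis of the collective V-cycle}\label{sec:analysis}

For the V(1,1)-cycle we define
\begin{equation}\label{eq:rhostar}
t_\ell=2d_\ell\sum_{l<\ell}\frac1{d_l},\qquad
\rho_*=\max_{0\le\ell<J}\frac{1+t_\ell}{2+t_\ell}.
\end{equation}
If $d_\ell\ge Rd_{\ell+1}$ for all $\ell$, with $R>1$, then $t_\ell\le2/(R-1)$ and $\rho_*\le(R+1)/(2R)$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:d}, $\nu_\ell=1$ for all $\ell$, and $\rho_*\le2/3$. (The last condition holds if $d_\ell\ge3d_{\ell+1}$.) Let $\varrho=\max\{\rho_0,\rho_*\}$.
\begin{enumerate}
\item[(i)] For all $z$ with $\Re z\ge0$ we have $\rho(E(z))\le\varrho<1$.
\item[(ii)] If $\rho_0\ge\rho_*$, then
\[
\sup_{\alpha>0}\rho\bigl(E(\ii/\sqrt\alpha)\bigr)=\rho_0 .
\]
\item[(iii)] For all $\sigma>0$ and $k\ge1$,
\[
\|E(\ii\sigma)^k\|_{L+\sigma}\le\frac{16(k+1)}{1-\varrho}\,\varrho^k .
\]
\end{enumerate}
\end{theorem}

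\begin{theorem}\label{thm:always}
Assume only \eqref{eq:d}. Then $\sup_{\Re z\ge0}\rho(E(z))<1$.
\end{theorem}

We comment on these statements before proving them. In Theorem~\ref{thm:always} the supremum may depend on the hierarchy, while Theorem~\ref{thm:main} controls it by $\rho_0$. The hypothesis of (ii) is verified for standard discretizations in Section~\ref{sec:examples}.

Neither proof estimates a coarse-grid correction in norm. We rewrite the cycle as a recursion in which $z$ appears only through scalar factors. Theorem~\ref{thm:main} then reduces, by an inequality of Hardy type, to two inequalities for these scalars. Theorem~\ref{thm:always} follows from an indefinite quadratic form that keeps its sign along the recursion.

\subsection{Half-steps and two identities}

We split each pair of a pre- and a post-smoothing step into two symmetric half-steps. List each $V_\ell$, $\ell<J$, exactly $2\nu_\ell$ times, to obtain spaces $U_1\supseteq\dots\supseteq U_K$, and put $U_{K+1}=V_J$. Let $\Pi_j$ be the orthogonal projection onto $U_j$ and $A_j=\Pi_jL|_{U_j}$. If the index $j\le K$ belongs to level $\ell$, put
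\[
\delta_j=1/d_\ell,\qquad s_j=(I-\delta_jA_j)^{1/2}.
\]
By \eqref{eq:d}, $s_j$ is a self-adjoint contraction on $U_j$. Define $B^{(K+1)}=(A_{K+1}+z)^{-1}$ and
\begin{equation}\label{eq:half}
B^{(j)}=\frac{\delta_jI+s_jB^{(j+1)}\Pi_{j+1}s_j}{1+z\delta_j}.
\end{equation}
The $2\nu_\ell$ half-steps of level $\ell$ map $B_{\ell+1}$ to
\[
(d_\ell+z)^{-1}\sum_{i=0}^{2\nu_\ell-1}S_\ell^{\,i}
+S_\ell^{\nu_\ell}B_{\ell+1}Q_{\ell+1}S_\ell^{\nu_\ell},
\]
which equals $B_\ell$ by \eqref{eq:cycle}. Hence $B^{(1)}=B(z)$.

Given $r\in V_0$, set $r_1=r$, $r_{j+1}=\Pi_{j+1}s_jr_j$ and $v_j=B^{(j)}r_j$. With the scalars $e_j=\prod_{i<j}(1+z\delta_i)$, define the scaled residuals
\[
w_j=\frac{r_j-(A_j+z)v_j}{e_j},\qquad
\hat w_j=\frac{s_jr_j-(A_j+z)v_{j+1}}{e_{j+1}},
\]
and put $m_j=\delta_j\|\hat w_j\|^2$. By \eqref{eq:half}, $(1+z\delta_j)v_j=\delta_jr_j+s_jv_{j+1}$. Together with $s_j^2=I-\delta_jA_j$ and the Galerkin relation $\Pi_{j+1}(A_j+z)v_{j+1}=(A_{j+1}+z)v_{j+1}$, this gives
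\begin{gather}
w_j=s_j\hat w_j,\qquad w_{j+1}=\Pi_{j+1}\hat w_j,\qquad w_{K+1}=0,\label{eq:w}\\
s_jv_j=v_{j+1}+\delta_je_j\hat w_j.\label{eq:v}
\end{gather}
We call any vectors $\xi_j,\hat\xi_j\in U_j$ \emph{admissible} if they satisfy \eqref{eq:w} in place of $w_j,\hat w_j$.

\begin{lemma}\label{lem:id}
For admissible $\xi_j,\hat\xi_j$,
\begin{equation}\label{eq:green}
\ip{v_1}{\xi_1}=\sum_{j=1}^K\delta_j\ip{e_j\hat w_j}{\hat\xi_j}.
\end{equation}
Moreover, let $z=\ii\sigma$ with $\sigma>0$, and put $\gamma_j=\sigma\delta_j$ and $I_j=\sigma\|v_j\|^2+2\Im\ip{v_j}{e_jw_j}$. Then
\begin{equation}\label{eq:flux}
I_{j+1}=\sigma\|s_jv_j\|^2+2\Im\ip{v_j}{e_jw_j}-\sigma\delta_j^2\|e_j\hat w_j\|^2,
\end{equation}
and consequently
\begin{equation}\label{eq:fluxsum}
I_j\ge\sum_{i=j}^K\gamma_i\bigl(\|v_i\|_{A_i}^2+|e_i|^2m_i\bigr)\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:v},
\[
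\ip{v_j}{\xi_j}=\ip{s_jv_j}{\hat\xi_j}=\ip{v_{j+1}}{\xi_{j+1}}+\delta_j\ip{e_j\hat w_j}{\hat\xi_j}.
\]
Summation gives \eqref{eq:green}. Equation \eqref{eq:v} also implies $zs_jv_j+e_j\hat w_j=zv_{j+1}+e_{j+1}\hat w_j$. Take squared norms, use $|e_{j+1}|^2=(1+\gamma_j^2)|e_j|^2$, and divide by $\sigma$ to get \eqref{eq:flux}. Finally, \eqref{eq:fluxsum} follows from $\|s_jv_j\|^2=\|v_j\|^2-\delta_j\|v_j\|^2_{A_j}$ and $I_{K+1}=\sigma\|v_{K+1}\|^2$.
\end{proof}

The operator $B(z)$ is invertible for $z=\ii\sigma$, $\sigma\ge0$. Indeed, suppose that $v_1=0$. Then all $m_j$ vanish, by \eqref{eq:fluxsum} if $\sigma>0$ and by \eqref{eq:green} with $\xi=w$ if $\sigma=0$. Hence $r=w_1=0$. We may therefore define
\[
N(z)=B(z)^{-1}-(L+z),\qquad\text{so that}\qquad E(z)=B(z)N(z).
\]
For $x\in V_0$, the choice $r=B(z)^{-1}x$ gives $v_1=x$ and $w_1=N(z)x$. Then \eqref{eq:green} yields
\begin{equation}\label{eq:n}
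\ip{x}{N(z)x}=\sum_{j=1}^K\overline{e_j}\,m_j .
\end{equation}
In particular $N(0)$ is positive semidefinite, and we recover the classical formula
\begin{equation}\label{eq:rho0}
\rho_0=\max_{x\ne0}\frac{\ip{x}{N(0)x}}{\ip{x}{Lx}+\ip{x}{N(0)x}}<1 .
\end{equation}

It suffices to prove Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:always} for $z=\ii\sigma$, $\sigma\ge0$. To see this, note that $E(z)$ is analytic on $\Re z\ge0$. By \eqref{eq:half}, $B^{(j)}=O(1/|z|)$, so \eqref{eq:cycle} gives $E(z)\to0$ as $|z|\to\infty$. The spectral radius of an analytic matrix function is continuous and subharmonic \cite{Ves}, and $\rho(E(\bar z))=\rho(E(z))$. The maximum principle gives
\begin{equation}\label{eq:maxp}
\sup_{\Re z\ge0}\rho(E(z))=\max_{\sigma\ge0}\rho(E(\ii\sigma)).
\end{equation}

\subsection{The comparison with the state equation}

In this subsection the assumptions of Theorem~\ref{thm:main} hold and $z=\ii\sigma$, $\sigma>0$. Let $\tau_j=\sum_{i<j}\delta_i$. For the two half-steps of level $\ell$, the ratio $\tau_j/\tau_{j+1}$ equals $t_\ell/(1+t_\ell)$ and $(1+t_\ell)/(2+t_\ell)$. Hence
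\begin{equation}\label{eq:sep}
\tau_j/\tau_{j+1}\le\rho_*\le2/3\qquad(1\le j\le K).
\end{equation}
We need the running means of the $e_j$:
\[
h_1=1,\qquad h_j=\frac1{\tau_j}\sum_{i<j}\delta_ie_i=\frac{e_j-1}{\ii\sigma\tau_j}\quad(j\ge2).
\]
The next lemma is the only place where \eqref{eq:sep} is used. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:scalar}
Assume \eqref{eq:sep} and write $e_j=X_j+\ii Y_j$. For $1\le j\le K$,
\begin{align}
\frac{\tau_j}{\tau_{j+1}}|e_j-h_j|^2&\le|e_j|^2-X_j,\label{eq:sa}\\
\bigl|\min\{X_j,0\}+\ii Y_j\bigr|&\le\rho_*\bigl(\gamma_j|e_j|^2+Y_j\bigr).\label{eq:sb}
\end{align}
\end{lemma}

The central step is that the imaginary shift does not increase the real part of $N$.

\begin{lemma}\label{lem:real}
For all $x\in V_0$ we have $\Re\ip{x}{N(\ii\sigma)x}\le\ip{x}{N(0)x}$.
\end{lemma}

\begin{proof}
Take the recursions with $v_1=x$ for $z=\ii\sigma$ and for $z=0$, and mark the second by a superscript $0$. Starting from $\xi_{K+1}=0$, define
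\[
\hat\xi_j=\xi_{j+1}+h_{j+1}(\hat w_j-w_{j+1}),\qquad \xi_j=s_j\hat\xi_j .
\]
These vectors are admissible, because $\hat w_j-w_{j+1}\perp U_{j+1}$. Apply \eqref{eq:green} to both recursions. The left-hand sides agree, so
\[
\sum_j\delta_j\ip{\hat w_j^0}{\hat\xi_j}=\sum_j\delta_j\ip{e_j\hat w_j}{\hat\xi_j}.
\]
By \eqref{eq:n} it follows that
\begin{align}
\ip{x}{N(0)x}=\sum_j\delta_j\|\hat w_j^0\|^2
&\ge\sum_j\delta_j\bigl(2\Re\ip{\hat w_j^0}{\hat\xi_j}-\|\hat\xi_j\|^2\bigr)\notag\\
&=\sum_j|e_j|^2m_j-\sum_j\delta_j\|\hat\xi_j-e_j\hat w_j\|^2 .\label{eq:dual}
\end{align}

To bound the last sum, put $T_j=\tau_j\|\xi_j-h_jw_j\|^2$. Then $T_1=T_{K+1}=0$. The definition of $\hat\xi_j$ and the bound $\|s_j\|\le1$ give
\[
T_{j+1}=\tau_{j+1}\|\hat\xi_j-h_{j+1}\hat w_j\|^2,\qquad
T_j\le\tau_j\|\hat\xi_j-h_j\hat w_j\|^2 .
\]
Since $\tau_{j+1}=\tau_j+\delta_j$ and $\tau_{j+1}h_{j+1}=\tau_jh_j+\delta_je_j$, the variance identity for a weighted mean of two vectors reads
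\[
\tau_j\|\hat\xi_j-h_j\hat w_j\|^2+\delta_j\|\hat\xi_j-e_j\hat w_j\|^2
=T_{j+1}+\frac{\tau_j}{\tau_{j+1}}|e_j-h_j|^2m_j .
\]
Summing over $j$ and using \eqref{eq:sa}, we obtain
\[
\sum_j\delta_j\|\hat\xi_j-e_j\hat w_j\|^2
\le\sum_j\frac{\tau_j}{\tau_{j+1}}|e_j-h_j|^2m_j
\le\sum_j\bigl(|e_j|^2-X_j\bigr)m_j .
\]
Thus \eqref{eq:dual} gives $\ip{x}{N(0)x}\ge\sum_jX_jm_j$, which is the claim by \eqref{eq:n}.
\end{proof}

The telescoping of $T_j$ adapts the classical identity for running means behind Hardy's inequality; compare \cite{BHS}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $x\ne0$ and put
\[
a=\ip{x}{Lx},\qquad n=\ip{x}{N(\ii\sigma)x},\qquad
b=\ip{x}{B(\ii\sigma)^{-1}x}=a+\ii\sigma\|x\|^2+n .
\]
We claim that
\begin{equation}\label{eq:nr}
|n|\le\varrho\,|b| .
\end{equation}
By \eqref{eq:n}, $\Re n=\sum_jX_jm_j$ and $\Im n=-\sum_jY_jm_j$. By \eqref{eq:fluxsum},
\[
\Im b=I_1-\Im n\ge\sum_j\bigl(\gamma_j|e_j|^2+Y_j\bigr)m_j .
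\]
We also have $\sum_j\min\{X_j,0\}m_j\le\min\{\Re n,0\}\le0$. The triangle inequality and \eqref{eq:sb} now give
\begin{equation}\label{eq:left}
\bigl|\min\{\Re n,0\}+\ii\Im n\bigr|\le\rho_*\Im b .
\end{equation}
If $\Re n\le0$, this proves \eqref{eq:nr}. Suppose that $\Re n>0$. The function $t\mapsto t/(a+t)$ is increasing, so Lemma~\ref{lem:real} and \eqref{eq:rho0} give $\Re n\le\rho_0\Re b$. By \eqref{eq:left}, $|\Im n|\le\rho_*\Im b$. Hence \eqref{eq:nr} holds in this case too.

Since $b-n=a+\ii\sigma\|x\|^2$, inequality \eqref{eq:nr} implies
\begin{equation}\label{eq:b}
\frac{\|x\|^2_{L+\sigma}}{2\sqrt2}\le|b|\le\frac{\|x\|^2_{L+\sigma}}{1-\varrho}.
\end{equation}
If $E(\ii\sigma)x=\lambda x$, then $n=\lambda b$, so $|\lambda|\le\varrho$. With \eqref{eq:maxp} this proves (i). Part (ii) follows because $E(\ii/\sqrt\alpha)\to E(0)$ as $\alpha\to\infty$.

For (iii), write $\widetilde T=(L+\sigma)^{-1/2}T(L+\sigma)^{-1/2}$ and $G=B(\ii\sigma)^{-1}$. The norm of an operator is at most twice its numerical radius, so \eqref{eq:b} gives $\|\widetilde G\|\le2/(1-\varrho)$. For $|\lambda|>\varrho$ we have $|\lambda b-n|\ge(|\lambda|-\varrho)|b|$. Hence $\|(\lambda\widetilde G-\widetilde N)^{-1}\|\le2\sqrt2/(|\lambda|-\varrho)$. Since $(\lambda-E)^{-1}=(\lambda G-N)^{-1}G$,
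\[
\|(\lambda-E)^{-1}\|_{L+\sigma}\le\frac{4\sqrt2}{(1-\varrho)(|\lambda|-\varrho)} .
\]
Cauchy's formula on the circle $|\lambda|=\varrho(1+1/k)$ gives (iii), because $4\sqrt2\,(1+1/k)^k<16$.
\end{proof}

\subsection{Convergence for any number of smoothing steps}

We now assume only \eqref{eq:d}, and we fix $\sigma>0$. The numbers $e_j$ may wind around the origin many times with little growth, so Lemma~\ref{lem:scalar} is not available. For a positive definite operator $A$ and $\mu\in\mathbb C$, define the form
\[
\Psi(A,\mu;v,w)=(\Im\mu)\,\|\eta\|^2_{A^{-1}}+\Im\bigl((1-\mu)\ip{\eta}{v}\bigr),
\qquad \eta=(1-\mu)w-\ii\sigma v .
\]

\begin{lemma}\label{lem:disc}
Let $\delta>0$ with $\delta\|A\|\le1$, and put $s=(I-\delta A)^{1/2}$, $\gamma=\sigma\delta$ and $\mu'=(1+\ii\gamma)\mu$. Assume that
\[
|\mu|\ge1,\qquad \Re\mu<1,\qquad \Im\mu>0,\qquad \Im\mu'\ge0 .
\]
Let $v\ne0$, $w=s\hat w$ and $v'=sv-\delta\mu\hat w$. If $\Psi(A,\mu;v,w)\le0$, then $\Psi(A,\mu';v',\hat w)<0$.
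\end{lemma}

\begin{proof}
Denote the two values of the form by $\Psi$ and $\Psi'$. Write $c=1-\mu=k-\ii\psi$ and $c'=1-\mu'=k'-\ii\psi'$. Then $k,\psi>0$ and
\[
k'=k+\gamma\psi>0,\qquad \psi'=\psi+\gamma(1-k),\qquad D:=k^2+\psi^2-k=|\mu|^2-\Re\mu>0 .
\]
Let $\eta'=c'\hat w-\ii\sigma v'$ and $\zeta=s\eta'$. From $c'=c-\ii\gamma\mu$ we get
\[
\eta'=c\hat w-\ii\sigma sv,\qquad \zeta=\eta+\ii\gamma Av,\qquad
v'=\frac{c'}{c}\,sv-\frac{\delta\mu}{c}\,\eta' .
\]
Furthermore $\|\eta'\|^2_{A^{-1}}=\|\zeta\|^2_{A^{-1}}+\delta\|\eta'\|^2$, and $\mu'-c'\mu/c=\ii\gamma\mu/c$ has imaginary part $-\gamma D/|c|^2$. Therefore
\begin{equation}\label{eq:psi}
\Psi'=\Theta-\frac{\gamma\delta D}{|c|^2}\|\eta'\|^2,\qquad
\Theta:=\psi'\|\zeta\|^2_{A^{-1}}+\Im\Bigl(\frac{c'^2}{c}\ip{\zeta}{v}\Bigr).
\end{equation}
If $\eta'=0$, then $\eta=-\ii\gamma Av$ and $\Psi=(\gamma^2\psi+\gamma k)\|v\|_A^2>0$, contrary to the assumption. So $\eta'\neq0$, and it remains to show that $\Theta\le0$.

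Suppose first that $\psi'>0$. Put
\[
C=\frac{\ii c^2}{2\psi}=k+\frac{\ii}{2}\Bigl(\frac{k^2}{\psi}-\psi\Bigr),
\qquad\text{so that}\qquad |C|=\frac12\Bigl(\frac{k^2}{\psi}+\psi\Bigr),
\]
and define $C'$ in the same way from $c'$. Completing the square gives
\[
\frac{|c|^2}{\psi}\Psi=\|c\eta-CAv\|^2_{A^{-1}}-|C|^2\|v\|_A^2,\qquad
\frac{|c|^2}{\psi'}\Theta=\|c\zeta-C'Av\|^2_{A^{-1}}-|C'|^2\|v\|_A^2 .
\]
Since $k'=k+\gamma\psi$, we have $C+\ii\gamma c-C'=\ii t$ with $t$ real, and
\[
|C'|-|C|+t=\psi'-\psi+\gamma k=\gamma,\qquad
|C'|-|C|-t=\frac{k'^2}{\psi'}-\frac{kk'}{\psi}=\frac{\gamma k'D}{\psi\psi'} .
\]
Both numbers are positive, so $|C|+|t|\le|C'|$. From $c\zeta-C'Av=(c\eta-CAv)+\ii tAv$ and $\Psi\le0$ we conclude that
\[
\|c\zeta-C'Av\|_{A^{-1}}\le(|C|+|t|)\|v\|_A\le|C'|\,\|v\|_A .
\]
This is $\Theta\le0$.

If $\psi'=0$, keep $\mu$, $\eta$ and $v$ fixed and regard $\Theta$, with $\zeta=\eta+\ii\gamma Av$, as a continuous function of $\gamma$. For all smaller positive $\gamma$ we have $\psi'>0$, and the preceding argument gives $\Theta\le0$. Now pass to the limit.
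\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:always}]
The function $\sigma\mapsto\rho(E(\ii\sigma))$ is continuous and is less than one at $\sigma=0$. By \eqref{eq:maxp}, it suffices to exclude eigenvalues with $|\lambda|=1$ for $\sigma>0$.

Suppose that $E(\ii\sigma)x=\lambda x$ with $x\ne0$ and $|\lambda|=1$. Then $\lambda\ne1$, because $B(\ii\sigma)$ is invertible. The recursion with $v_1=x$ satisfies
\begin{equation}\label{eq:top}
w_1=\frac{\lambda}{1-\lambda}(L+\ii\sigma)x,\qquad\text{where}\qquad
\frac{\lambda}{1-\lambda}=-\frac12+\ii\,\frac{\Im\lambda}{|1-\lambda|^2}.
\end{equation}
Hence $I_1=2\|x\|_L^2\Im\lambda/|1-\lambda|^2$. By \eqref{eq:fluxsum}, $I_1>0$, so $\Im\lambda>0$.

From now on divide all $w_j$ and $\hat w_j$ by $\lambda$, keeping their names, and replace $e_j$ by $\mu_j=\lambda e_j$. The relations \eqref{eq:w}, \eqref{eq:v} and \eqref{eq:flux} and the numbers $I_j$ are unchanged. Let $\Psi_j=\Psi(A_j,\mu_j;v_j,w_j)$. By \eqref{eq:top}, the vector $\eta$ for $j=1$ is $Lx$, so $\Psi_1=0$.

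We have $|\mu_j|\ge1$ and $\Re\mu_1<1$, and $\Re\mu_j$ decreases as long as $\Im\mu_j>0$. Suppose that $\mu_1,\dots,\mu_{j+1}$ lie in the open upper half-plane, that $\Psi_j\le0$, and that $v_j\ne0$. Then
\[
\Psi_{j+1}\le\Psi(A_j,\mu_{j+1};v_{j+1},\hat w_j)<0 .
\]
The second inequality is Lemma~\ref{lem:disc}. The first holds because $\eta$ is replaced by $\Pi_{j+1}\eta$: this preserves $\ip{\eta}{v_{j+1}}$, and $\|\Pi_{j+1}\eta\|_{A_{j+1}^{-1}}\le\|\eta\|_{A_j^{-1}}$. Moreover, $\Psi_{j+1}<0$ forces $v_{j+1}\ne0$, so the argument can be repeated. There are two cases.

\emph{Case 1: $\Im\mu_j>0$ for all $j\le K+1$.} Then $\Psi_{K+1}<0$. But $w_{K+1}=0$, so, omitting the index,
\[
\Psi_{K+1}=\sigma^2(\Im\mu)\|v\|^2_{A^{-1}}+\sigma(1-\Re\mu)\|v\|^2\ge0 .
\]
This is a contradiction.

\emph{Case 2: there is a first $j\le K$ with $\Im\mu_{j+1}\le0$.} We shorten this half-step so that it ends on the real axis. Choose $\delta_*\in(0,\delta_j]$ such that $\mu_*=(1+\ii\sigma\delta_*)\mu_j$ is real. Since $\mu_*<1$ and $|\mu_*|\ge1$, the number $k_*=1-\mu_*$ is at least $2$. Let $s_*=(I-\delta_*A_j)^{1/2}$. Put $\hat w_*=s_*^{-1}s_j\hat w_j$ if $\delta_*<\delta_j$, and $\hat w_*=\hat w_j$ otherwise. Then
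\[
s_*\hat w_*=w_j,\qquad \|\hat w_*\|\le\|\hat w_j\|,\qquad \|s_*v_j\|\ge\|s_jv_j\| .
\]
Let $v_*=s_*v_j-\delta_*\mu_j\hat w_*$ and $\chi=\Im\ip{v_*}{\hat w_*}$. Lemma~\ref{lem:disc} gives
\[
\Psi(A_j,\mu_*;v_*,\hat w_*)=k_*\bigl(\sigma\|v_*\|^2-k_*\chi\bigr)<0 .
\]
Thus $\chi>0$ and $I_*:=\sigma\|v_*\|^2+2\mu_*\chi<(2-k_*)\chi\le0$. On the other hand, the computation that proved \eqref{eq:flux} applies to the shortened half-step and gives
\[
I_*=\sigma\|s_*v_j\|^2+2\Im\ip{v_j}{\mu_jw_j}-\sigma\delta_*^2\|\mu_j\hat w_*\|^2\ge I_{j+1}\ge0 .
\]
This is again a contradiction.
\end{proof}

\begin{remark}\label{rem:mass}
In Theorem~\ref{thm:always} the Galerkin coarse mass matrix cannot be replaced by an arbitrary larger one. Take the scalar operators $a/\varepsilon^2+z$ and $a+z$ on levels $0$ and $1$, with prolongation and restriction equal to $\varepsilon$, and a trivial level $2$. Let $d_1=1$, $\nu_1=2$ and $z=2\ii$. Letting $d_0\to\infty$ and then $\varepsilon\to0$ gives $E\to1-aB_1$. As $a\to0$,
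\[
B_1\to\frac{1-(1+2\ii)^{-4}}{2\ii}=-\frac{12+316\,\ii}{625}.
\]
The real part is negative, so the cycle diverges for suitable $a$, $\varepsilon$ and $d_0$. It converges for $z=0$.
\end{remark}

\section{Examples}\label{sec:examples}

To apply Theorem~\ref{thm:main}(ii) we need a lower bound on $\rho_0$. If an eigenvector of $L$ with eigenvalue $\Lambda$ is orthogonal to $V_1$, then by \eqref{eq:cycle} it is an eigenvector of $E(0)$. For the V(1,1)-cycle this gives
\begin{equation}\label{eq:lower}
\rho_0\ge(1-\Lambda/d_0)^2 .
\end{equation}

\subsection{Example 1: finite differences with coarsening by $q$}

Let $L$ be the five-point Laplacian on the unit square, as in \cite{HL}. Let $q\ge2$ be an integer such that $q^J$ divides $1/h$. Let $V_\ell$ consist of the bilinear interpolants from the grid of size $Mh$, where $M=q^\ell$. In one direction, the Galerkin stiffness and mass matrices have the symbols
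\[
\frac{4}{M^2h^2}\sin^2\frac\theta2\qquad\text{and}\qquad
1-\frac23\Bigl(1-\frac1{M^2}\Bigr)\sin^2\frac\theta2 .
\]
Their ratio is largest at $\theta=\pi$. Hence \eqref{eq:d} holds with
\[
d_\ell=\frac{24}{(q^{2\ell}+2)h^2},\qquad\text{in particular}\quad d_0=\frac8{h^2}.
\]
Here $d_0\ge2d_1$, and $d_\ell\ge3d_{\ell+1}$ for $\ell\ge1$. Since $t_0=0$ and $t_{\ell+1}=(t_\ell+2)d_{\ell+1}/d_\ell$, we get $t_\ell\le1$ for all $\ell$. So $\rho_*\le2/3$, and Theorem~\ref{thm:main} applies for every $q\ge2$.

The grid function $\sin(\pi x_1/(qh))\sin(\pi x_2)$ is odd about each coarse grid line $x_1=\text{const}$, so it is orthogonal to $V_1$. By \eqref{eq:lower},
\[
\rho_0\ge\Bigl(1-\frac12\sin^2\frac{\pi}{2q}-\frac12\sin^2\frac{\pi h}2\Bigr)^2 .
\]
This exceeds $2/3$ when $q\ge3$ and $h\le1/6$. On these grids, for coarsening by three or more and any number of levels, the supremum over $\alpha$ of the V(1,1) factor equals the Poisson factor.

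\subsection{Example 2: finite elements}

For nested conforming finite element spaces on quasi-uniform meshes of size $q^\ell h$, an inverse inequality allows the choice $d_\ell=C(q^\ell h)^{-2}$. Theorem~\ref{thm:main} then gives, for the V(1,1)-cycle,
\[
\rho\bigl(E(\ii/\sqrt\alpha)\bigr)\le\max\Bigl\{\rho_0,\ \frac{q^2+1}{2q^2}\Bigr\}\qquad\text{for all }\alpha>0 .
\]
For the Laplacian with linear elements on uniformly refined triangulations of a polygon, convex or not, $\rho_0$ is bounded away from one independently of the number of levels \cite{BP}. In this case Theorem~\ref{thm:main}(iii) gives convergence that is uniform in $h$ and $\alpha$.

For the Laplacian with bilinear elements on the unit square we may take $C=24$. If $h\le1/4$, the mode of Example~1 has $\Lambda\le3.7/h^2$, so \eqref{eq:lower} gives $\rho_0>0.7$. The supremum over $\alpha$ then equals $\rho_0$ for every $q\ge2$.

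\subsection{Example 3: other coupled systems}

Let $Z$ be a square matrix with spectrum in the closed right half-plane. Apply the V-cycle to $L\otimes I+I\otimes Z$, with the collective smoother $I\otimes(d_\ell+Z)^{-1}$. A Schur decomposition of $Z$ makes the error operator block triangular, with diagonal blocks $E(z)$ for the eigenvalues $z$ of $Z$; compare \cite{Kirby,LO}. The spectral radius bounds of Theorems~\ref{thm:main}(i) and~\ref{thm:always} therefore hold under the same hypotheses.

This covers implicit Runge--Kutta stage systems whose Butcher matrix has its spectrum in the open right half-plane. It also covers distributed parabolic control with coarsening in space only, where
\[
Z=\begin{bmatrix}T&-\sigma I\\ \sigma I&T^{\top}\end{bmatrix}
\]
and $T$ is a discrete time derivative with $T+T^\top\ge0$, such as the backward difference.

\section{Conclusions}\label{sec:concl}

We analyzed Galerkin V-cycles with collective Richardson smoothing for unconstrained elliptic optimal control. Under \eqref{eq:d}, the symmetric V-cycle converges for every $\alpha$ and every hierarchy. For the V(1,1)-cycle with $\rho_*\le2/3$, the convergence factor is at most $\max\{\rho_0,\rho_*\}$. When $\rho_0\ge\rho_*$, the state equation is therefore the worst case for the entire cycle, as it is for the smoothing factors in \cite{HL}.

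We have not decided whether $\rho(E(z))\le\rho_0$ holds on the right half-plane without the threshold $\rho_*$ and for all numbers of smoothing steps. The theorems also do not cover rediscretized coarse mass matrices, for which Remark~\ref{rem:mass} shows that a further hypothesis is needed, or the semismooth Newton systems of control-constrained problems.

\appendix
\section{Proof of Lemma~\ref{lem:scalar}}\label{app}

Both inequalities are trivial for $j=1$, so let $j\ge2$. Put
\[
\varphi_i=\sigma\tau_i=\sum_{l<i}\gamma_l,\qquad
\theta_i=\sum_{l<i}\arctan\gamma_l\le\varphi_i,\qquad M_i=|e_i|\ge1 .
\]
Then $X_i=M_i\cos\theta_i$ and $Y_i=M_i\sin\theta_i$. Let $\kappa=1/\rho_*-1\ge1/2$. By \eqref{eq:sep}, $\gamma_i\ge\kappa\varphi_i\ge\varphi_i/2$. Hence $\varphi_i^2=\sum_{l<i}\gamma_l(2\varphi_l+\gamma_l)\le5\sum_{l<i}\gamma_l^2$, and
\begin{equation}\label{eq:M}
M_i^2=\prod_{l<i}(1+\gamma_l^2)\ge1+\varphi_i^2/5 .
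\end{equation}
Below, quantities without an index have index $j$.

\paragraph{Proof of \eqref{eq:sb}.}
If $\theta\le\pi/2$, then $X,Y\ge0$ and $\kappa Y\le\kappa M\varphi\le\gamma M^2$. This is \eqref{eq:sb}, since $\rho_*=1/(1+\kappa)$.

Let $\theta>\pi/2$. We first note that $\varphi(2-M)\le2$. This is clear for $M\ge2$. For $1\le M<2$, \eqref{eq:M} gives
\[
\varphi^2(2-M)^2\le5(M+1)(M-1)(2-M)^2\le15/4 .
\]
It follows that $\varphi M-1\ge2\varphi-3\ge2(\theta-\pi/2)\ge2(1-\sin\theta)$. Since $\kappa\ge1/2$,
\[
\gamma M+\sin\theta\ge\kappa+\kappa(\varphi M-1)+\sin\theta\ge\kappa+1 .
\]
Thus $M\le\rho_*(\gamma M^2+Y)$, which implies \eqref{eq:sb}.

\paragraph{Proof of \eqref{eq:sa}.}
Insert $h_j=(e-1)/(\ii\varphi)$ and multiply by $\varphi(\varphi+\gamma)$. Then \eqref{eq:sa} becomes
\[
F:=\gamma\varphi(M^2-X)+2\varphi Y-|e-1|^2-\varphi^2X\ge0 .
\]
Since $M^2\ge X$ and $\gamma\ge\varphi/2$,
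\begin{equation}\label{eq:F}
F\ge\Bigl(\frac{\varphi^2}2-1\Bigr)M^2+2\varphi Y-\Bigl(\frac{3\varphi^2}2-2\Bigr)X-1 .
\end{equation}
We distinguish four cases.

\begin{enumerate}
\item[(1)] \emph{$\varphi\le2$.} Then $Y_i\ge0$ for $i\le j$. The numbers $k_i=1-X_i$ and $u_i=\varphi_i-Y_i$ start at zero and satisfy
\[
k_{i+1}=k_i+\gamma_iY_i,\qquad u_{i+1}=u_i+\gamma_ik_i .
\]
So $k_i$ is nonnegative and nondecreasing, and $Y_i\le\varphi_i$. Hence $k_i\le\sum_{l<i}\gamma_l\varphi_l\le\varphi_i^2/2$, and
\[
0\le u\le\sqrt{k/2}\,\sum_{l<j}\gamma_l\varphi_l\le\sqrt{k/8}\;\varphi^2 .
\]
Dropping the first term of $F$, we find
\[
F\ge k(\varphi^2-k)-u^2\ge k\bigl(\varphi^2/2-\varphi^4/8\bigr)\ge0 .
\]

\item[(2)] \emph{$\varphi>2$ and $\theta\le\pi$.} If $\theta\ge\pi/2$, then $X\le0\le Y$. If $\theta<\pi/2$, superadditivity of the tangent gives $Y\ge\varphi X>0$. In both situations the two middle terms of \eqref{eq:F} have a nonnegative sum. Hence $F\ge M^2-1\ge0$.

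\item[(3)] \emph{$\pi<\theta\le3\pi/2$.} Here $\gamma_{j-1}\ge\varphi/3>1$, so $\varphi-\theta\ge\gamma_{j-1}-\arctan\gamma_{j-1}\ge1-\pi/4$. Thus $\varphi>10/3$, and \eqref{eq:M} gives $M>7/4$. Since $X\le0$ and $Y\ge-M$,
\[
F\ge M\Bigl[\frac74\Bigl(\frac{\varphi^2}2-1\Bigr)-2\varphi\Bigr]-1\ge M-1>0 .
\]

\item[(4)] \emph{$\theta>3\pi/2$.} By \eqref{eq:M}, $M^2\ge(1+\gamma_{j-1}^2)(1+\varphi_{j-1}^2/5)$, and $\varphi_{j-1}\ge\theta-\arctan\gamma_{j-1}$. If $\gamma_{j-1}\ge2$, then $\varphi_{j-1}>\pi$. If $\gamma_{j-1}<2$, then $\varphi_{j-1}>3.6$ and so $\gamma_{j-1}>1.8$. In both situations $M>3.8$. The two middle terms of \eqref{eq:F} have a sum of at least $-3\varphi^2M/2$, because $4\varphi^2+(3\varphi^2/2-2)^2\le(3\varphi^2/2)^2$. Since $\varphi^2>22$,
\[
F\ge M(0.4\,\varphi^2-3.8)-1>0 .
\]
\end{enumerate}
This completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{BKK} A.~Borz\`i, K.~Kunisch, and D.~Y.~Kwak, \emph{Accuracy and convergence properties of the finite difference multigrid solution of an optimal control optimality system}, SIAM J. Control Optim., 41 (2002).
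\bibitem{BH} D.~Braess and W.~Hackbusch, \emph{A new convergence proof for the multigrid method including the V-cycle}, SIAM J. Numer. Anal., 20 (1983).
\bibitem{BP} J.~H.~Bramble and J.~E.~Pasciak, \emph{New estimates for multilevel algorithms including the V-cycle}, Math. Comp., 60 (1993).
\bibitem{BLS} S.~C.~Brenner, S.~Liu, and L.-Y.~Sung, \emph{Multigrid methods for saddle point problems: Karush--Kuhn--Tucker systems}, arXiv:1811.12434.
\bibitem{BHS} A.~Brown, P.~R.~Halmos, and A.~L.~Shields, \emph{Ces\`aro operators}, Acta Sci. Math. (Szeged), 26 (1965).
\bibitem{HL} Y.~He and J.~Liu, \emph{Smoothing analysis of two robust multigrid methods for elliptic optimal control problems}, arXiv:2203.13066.
\bibitem{HG} L.~R.~Hocking and C.~Greif, \emph{Optimal complex relaxation parameters in multigrid for complex-shifted linear systems}, SIAM J. Matrix Anal. Appl., 42 (2021).
\bibitem{Kirby} R.~C.~Kirby, \emph{On the convergence of monolithic multigrid for implicit Runge--Kutta time stepping of finite element problems}, arXiv:2304.14879.
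\bibitem{LO} Ch.~Lubich and A.~Ostermann, \emph{Multi-grid dynamic iteration for parabolic equations}, BIT, 27 (1987).
\bibitem{Notay} Y.~Notay, \emph{Rigorous convergence proof of space-time multigrid with coarsening in space}, Numer. Algorithms, 89 (2022).
\bibitem{SSZ} J.~Sch\"oberl, R.~Simon, and W.~Zulehner, \emph{A robust multigrid method for elliptic optimal control problems}, SIAM J. Numer. Anal., 49 (2011).
\bibitem{TZ11} S.~Takacs and W.~Zulehner, \emph{Convergence analysis of multigrid methods with collective point smoothers for optimal control problems}, Comput. Vis. Sci., 14 (2011).
\bibitem{TZ13} S.~Takacs and W.~Zulehner, \emph{Convergence analysis of all-at-once multigrid methods for elliptic control problems under partial elliptic regularity}, SIAM J. Numer. Anal., 51 (2013).
\bibitem{Ves} E.~Vesentini, \emph{On the subharmonicity of the spectral radius}, Boll. Un. Mat. Ital. (4), 1 (1968).
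\end{thebibliography}
\end{document}
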